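# The exact width of time-uniform confidence bands for the CDF under nonstationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence band for a whole distribution is most useful when it tolerates both continuous monitoring and dependent data. Mineiro and Howard (2023) gave such a band for the running average of the conditional CDFs. Its width has order $\sqrt{\log(t/(\xi\alpha))/t}$ when the averaged distribution has density at most $1/\xi$. We determine the optimal width, including its leading constant, at every fixed quantile level. At the median, the optimal half-width is asymptotically

$$
\min_{0<\rho\le1}\sqrt{\frac{1+\rho+\rho^2}{6t}\left(\log\frac1\xi+\frac{\log(1/\alpha)+\log\log t}{\rho}\right)}.
$$

One band attains this without knowing $\xi$ and remains valid under arbitrary dependence. No band has a smaller worst-case leading constant, even if it knows $\xi$ and need only be valid on smooth processes.

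## 1 Introduction

How much wider must a confidence band for a CDF be when the data are not i.i.d.? Without further conditions it need not shrink at all, because thresholds obey no sequential uniform law of large numbers (Rakhlin et al., 2015). Mineiro and Howard (2023) therefore built a band that always covers and that shrinks when the averaged conditional distribution is smooth. Their guarantee charges logarithmically for time, confidence and smoothness, and has no accompanying lower bound.

We identify all three costs exactly. The cost of time falls from $\log t$ to $\log\log t$. The cost of smoothness is smaller than a union bound over values suggests, by a factor of up to three at the median. The reason is that the errors at different values share a common component, which needs to be controlled only once. Table 1 summarizes the comparison, and Section 4 discusses earlier work.

**Contributions**

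1. In Section 3.1 we construct a band that is valid for every adapted process, and we bound its width non-asymptotically. The leading term is an explicit function of the quantile level, the unknown smoothness, the confidence level and $\log\log t$.
2. In Section 3.2 we show that this leading term is minimax optimal, for every balance between the three costs. The result concerns total width and allows any centering and any dependence on the data.

**Table 1.** Comparison with earlier time-uniform bands. Here $S=\log(1/\xi)$ and $A=\log(1/\alpha)+\log\log t$. The quantity $N_t(v)$ is the depth of $v$ in the binary search tree of the data. Its maximum has order $\log t$ for continuous i.i.d. data.

| Reference | Dependent data? | $t\times(\text{half-width})^2$ at the median, to leading order |
|---|---|---|
| Howard and Ramdas (2022) | no | $O(A)$ |
| Mineiro and Howard (2023) | yes | $S+\frac12\log\frac1\alpha+\frac34\log t$ |
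| Hultberg et al. (2026) | yes | $O(N_t(v)+A)$ |
| This paper | yes | $\min_\rho\frac{1+\rho+\rho^2}{6}(S+A/\rho)$, with matching lower bound |

## 2 Problem Setting

Let $(X_t)_{t\ge1}$ be real valued and adapted to a filtration $(\mathcal F_t)_{t\ge0}$. Write $F_s$ for the conditional CDF of $X_s$ given $\mathcal F_{s-1}$. The target and the empirical CDF are

$$
\bar F_t(v)=\frac1t\sum_{s\le t}F_s(v),\qquad \hat F_t(v)=\frac1t\sum_{s\le t}1\{X_s\le v\}.
$$

The corresponding distributions are $\mathbb P_t$ and $\hat{\mathbb P}_t$. A *band* is a sequence of measurable maps $(X_{1:t},v)\mapsto(L_t(v),U_t(v))$. For $\alpha\in(0,1/2]$ we require

$$
\mathbb P\big(\forall t\ge1,\ \forall v\in\mathbb R:\ L_t(v)\le\bar F_t(v)\le U_t(v)\big)\ge1-2\alpha. \tag{1}
$$

**Smoothness.** For $\xi\in(0,1]$, a distribution is *$\xi$-smooth* if it is supported on $[0,1]$ and has density at most $1/\xi$. Theorem 3.3 of Mineiro and Howard (2023) states that when $\mathbb P_t$ is $\xi_t$-smooth, their band has width at most

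$$
\sqrt{\frac{V_t}t}+\tilde O\left(\sqrt{\frac{V_t}t\log\big(\xi_t^{-2}\alpha^{-1}t^{3/2}\big)}\right),\qquad V_t=\frac1t+\frac{q-1/2}{\log(q/(1-q))}, \tag{2}
$$

where $q=\bar F_t(v)$. This is the guarantee we improve.

**Additional Notation.** Logarithms are natural, $|I|$ is Lebesgue measure, and $C$ is a universal constant that may change between occurrences. We put

$$
A_t=\log(1/\alpha)+\log\log(3t).
$$

## 3 Derivations

### 3.1 Bounds for the Unit Interval

**A Common Control Variate.** The conditional probability integral transform gives conditionally uniform variables $W_s$ such that $1\{X_s\le v\}=1\{W_s\le F_s(v)\}$. For $u\in[0,1]$ and an interval $I\subseteq[0,1]$, define

$$
\beta_u(w)=1\{w\le u\}-u,\qquad z_I(w)=\int_I\beta_x(w)\,dx.
$$

The error then splits into two martingales:

$$
t\big(\hat F_t(v)-\bar F_t(v)\big)=\sum_{s\le t}\big(\beta_{F_s(v)}-z_I\big)(W_s)+\sum_{s\le t}z_I(W_s). \tag{3}
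$$

The second does not depend on $v$, so it needs no union bound over values. Neither martingale is observable, but we only need to bound them. For uniform $W$, their one-step variances are

$$
\begin{aligned}
s_I&=\mathbb E\,z_I(W)^2=\int_I\int_I(x\wedge x'-xx')\,dx\,dx',\\
f_I(u)&=\mathbb E\,(\beta_u-z_I)(W)^2=u(1-u)-2\int_I(u\wedge x-ux)\,dx+s_I.
\end{aligned}
$$

The choice $I=\emptyset$ gives the Bernoulli variance, which is $1/4$ at the median. The choice $I=[0,1]$ is the centering of Watson (1961) and gives $f_I\equiv1/12$. Every $f_I$ is concave, so the predictable variation of the first martingale in (3) is at most $tf_I(\bar F_t(v))$.

**Chaining over the Dyadic Grid.** A *grid point* of depth $d$ is a multiple of $2^{-d}$ in $[0,1]$. A *cell* of depth $d$ is the left-open, right-closed interval between two consecutive such points. We apply (3) at a coarse grid point near $v$, and then move towards $v$ through cells of increasing depth.

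At time $t$, let $k=1+\lfloor\log_2t\rfloor$. For $d\ge1$ set

$$
m_d=d+\lceil\log(ek/\alpha)\rceil,\qquad b_d=\log(km_d^8/\alpha),\qquad b_d'=b_d+d\log2,
$$

$$
\phi_d(y,b)=\sqrt{2^{1+1/m_d}\,(y+2^{1-d})\,b/t}+b/t.
$$

Let $\mathcal I_d$ consist of $\emptyset$ and the intervals $[i/m_d,j/m_d]$ with $0\le i<j\le m_d$. Define

$$
r_d(u)=\min_{I\in\mathcal I_d}\big\{\phi_d(f_I(u),b_d')+\phi_d(s_I,b_d)\big\}.
$$

For a grid point $x$ and a cell $J$ of depth $d$, inverting these boundaries gives the observable radii

$$
\begin{aligned}
R_d(x)&=\sup\big\{|u-\hat F_t(x)|:\ u\in[0,1],\ |u-\hat F_t(x)|\le r_d(u)\big\},\\
e_d(J)&=\sup\big\{|p-\hat{\mathbb P}_t(J)|:\ p\in[0,1],\ |p-\hat{\mathbb P}_t(J)|\le\phi_d(p,b_d')\big\}.
\end{aligned}
$$

We set $e_d(\emptyset)=0$.

> **Algorithm 1 (Unit Interval Band).** The inputs are $v\in[0,1]$, $\alpha$, $t$ and $\hat F_t$.
>
> 1. Let $x_j^+=2^{-j}\lceil2^jv\rceil$ and $x_j^-=2^{-j}\lfloor2^jv\rfloor$.
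> 2. Let $J_j^+=(x_j^+,x_{j-1}^+]$ and $J_j^-=(x_{j-1}^-,x_j^-]$. Each is empty or a cell of depth $j$.
> 3. For $1\le d\le t$ and $d\le D\le d+k$, compute
> $$Z^\pm_{d,D}=\hat F_t(x_D^\pm)\pm\Big(R_d(x_d^\pm)+\sum_{j=d+1}^De_j(J_j^\pm)\Big).$$
> 4. Return $L_t(v)=0\vee\max_{d,D}Z^-_{d,D}$ and $U_t(v)=1\wedge\min_{d,D}Z^+_{d,D}$.
>
> For $v<0$ return $[0,U_t(0)]$. For $v>1$ return $[L_t(1),1]$.

**Theorem 3.1.** *For every adapted process there is an event $\mathcal G$, of probability at least $1-2\alpha$, on which Algorithm 1 covers $\bar F_t(v)$ for all $t$ and $v$.*

*Proof.* See Appendix B. ∎

**Width Guarantee.** For $\rho\in[0,1]$ write $\ell=1-\rho$. For $q\le1/2$ define

$$
\sigma_\rho^2(q)=\rho\,q(1-q)+\begin{cases}\ell^2/12,&\ell\le2q,\\[2pt] q\big(\ell+q-\tfrac43\sqrt{2q\ell}\big),&\ell>2q.\end{cases} \tag{4}
$$

Extend this by $\sigma_\rho^2(1-q)=\sigma_\rho^2(q)$. For $S,A\ge0$ put

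$$
\Phi(q;S,A)=\inf_{0<\rho\le1}2\sigma_\rho^2(q)\Big(S+\frac A\rho\Big).
$$

**Theorem 3.2.** *On $\mathcal G$, the following holds for all $t$, all $v$, and all $\xi_t$ such that $\mathbb P_t$ is $\xi_t$-smooth. Put*

$$
q=\bar F_t(v),\qquad\nu=q(1-q)+\frac1t,\qquad S=\log\frac4{\xi_t\nu},\qquad H=S+A_t.
$$

*Then Algorithm 1 satisfies*

$$
U_t(v)-L_t(v)\le2\sqrt{\frac{\Phi(q;S,A_t)}t}+C\left(\sqrt{\frac{\nu\log H}t}+\frac Ht\right). \tag{5}
$$

*Proof.* See Appendix C. ∎

Appendix A shows that

$$
\begin{gathered}
\tfrac23q(1-q)(S+A)\le\Phi(q;S,A)\le2q(1-q)(S+A),\\
\Phi(q;0,A)=2q(1-q)A,\qquad\Phi(q;S,0)=2\sigma_0^2(q)S.
\end{gathered} \tag{6}
$$

For fixed $q\in(0,1)$, the remainder in (5) is therefore negligible whenever $H\to\infty$ and $H=o(t)$. Under the same smoothness hypothesis, (5) improves (2) in three ways.

- **Time.** The term $\log t$ becomes $\log\log t$. If $\inf_t\xi_t>0$, the largest half-width is at most $(1+o(1))\sqrt{\log\log t/(2t)}$. This is the constant in Smirnov's law of the iterated logarithm for i.i.d. data.
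- **Smoothness.** At the median, $\sigma_\rho^2(1/2)=(1+\rho+\rho^2)/12$. When $S$ dominates $A_t$, the half-width is at most $(1+o(1))\sqrt{S/(6t)}$. The smoothness term in the proof of (2) is $\sqrt{S/t}$, and a union bound over just $1/\xi$ values would give $\sqrt{S/(2t)}$.
- **Tails.** The sub-Gaussian proxy in $V_t$ decays like $1/\log(1/q)$ as $q\to0$. It is replaced by a quantity no larger than $q(1-q)$.

### 3.2 A Matching Lower Bound

Let $\mathcal S_\xi$ be the class of adapted processes, on arbitrary filtered spaces, for which every conditional distribution is $\xi$-smooth. For such a process every $\mathbb P_t$ is $\xi$-smooth.

**Theorem 3.3.** *For every $q\in(0,1)$ and $\epsilon\in(0,1/4)$ there is a $T_0$ with the following property. Let*

$$
T\ge T_0,\qquad\xi\le1/3,\qquad\alpha<1/4,\qquad\log\frac1{\xi\alpha}\le T^{1-2\epsilon},
$$

*and let a band satisfy (1) for every process in $\mathcal S_\xi$. Then there are a time $t\in[T^{1-\epsilon},T]$ and a process in $\mathcal S_\xi$ under which, with probability at least $1-4\alpha-\epsilon$, some $v$ satisfies $|\bar F_t(v)-q|\le\epsilon$ and*

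$$
U_t(v)-L_t(v)\ge(2-\epsilon)\sqrt{\frac{\Phi(q;\log(1/\xi),A_t)}t}.
$$

*Proof.* See Appendix D. ∎

The threshold $T_0$ does not depend on $\xi$ or $\alpha$. Thus the leading term of (5) is optimal for every ratio of $\log(1/\xi)$ to $A_t$. Adapting to $\xi$, and remaining valid on non-smooth processes, cost nothing to first order.

The proof uses posterior matching (Horstein, 1963; Shayevitz and Feder, 2011) to steer the conditional distributions towards values where positive error has accumulated. A mirror image of this process accumulates negative error. A small random perturbation gives the two processes the same law of observations, so a valid band must leave room on both sides.

### 3.3 Extensions

**Arbitrary Support.** Let $\Psi$ be a known, continuous, strictly increasing CDF on $\mathbb R$. Running Algorithm 1 on the data $\Psi(X_s)$ at the value $\Psi(v)$ gives a band on the real line. Theorems 3.1 and 3.2 apply, with smoothness now meaning $d\mathbb P_t/d\Psi\le1/\xi_t$.

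**Combining Bands.** Algorithm 1 can be intersected with any other valid band after splitting $\alpha$ equally between them. This adds $\log2$ to $A_t$, so it changes only the constant $C$ in (5).

## 4 Related Work

For i.i.d. data, fixed-time bands follow from the inequality of Dvoretzky et al. (1956), whose sharp constant is due to Massart (1990). Howard and Ramdas (2022) obtained time-uniform bands with iterated-logarithm width. Clerico et al. (2025) gave variance-adaptive bands based on coin betting. Cai et al. (2026) proved minimax results with sharp constants for time-uniform bands. In all of these works the distribution is fixed, and smoothness carries no cost.

The estimand, the aim of unconditional validity with instance-dependent width, and the dyadic grid of values come from Mineiro and Howard (2023). The closest later work is Hultberg et al. (2026). Their bands are valid under arbitrary dependence and invariant under increasing transformations, with width $O(\sqrt{\log t/t})$ on continuous i.i.d. data. They ask whether the gap to the iterated-logarithm rate is necessary. Theorem 3.2 shows that it is not when the density is bounded, although our band lacks their invariance. Their guarantee can be better on particular instances with very small $\xi$, but it is subject to Theorem 3.3 in the worst case.

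In smoothed online learning, Haghtalab et al. (2021) used binary search to show that regret of order $\sqrt{t\log(1/\xi)}$ is unavoidable for thresholds; see also Block et al. (2022). Those results concern regret up to constant factors, and do not give the width of a band.

Several of our tools are classical:

- The conditional integral transform is due to Rosenblatt (1952), and the centering with $I=[0,1]$ to Watson (1961).
- The union bound over variance levels is stitching, as in Howard et al. (2021).
- Chaining with martingale Bernstein bounds appears in van de Geer (1995).
- Posterior matching and its analysis through an ergodic Markov chain are developed by Shayevitz and Feder (2011). The parameter $\rho$ plays a role like that in the random coding exponent of Gallager (1965).
- Iterated-logarithm lower bounds for sequential procedures go back to Farrell (1964).

To our knowledge, the function $\Phi$, the use of (3) to attain it, and the matching two-sided construction are new.

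## 5 Discussion

The results settle the first-order minimax width at fixed quantile levels. We have not optimized the remainder in (5) or run simulations, and we do not claim narrower bands at moderate sample sizes. Theorem 3.3 does not address levels $q$ tending to zero. Its processes have filtrations containing unobserved variables, as the setting of Mineiro and Howard allows. Whether the constant changes when validity is required only for the natural filtration remains open, as does the sharp constant for importance-weighted data.

## Appendix A. Variance Calculations

Throughout this appendix $\|\cdot\|$ is the norm of $L^2[0,1]$. In that space, $\langle\beta_u,\beta_x\rangle=u\wedge x-ux$.

**Lemma A.1.** *For every interval $I$, the function $f_I$ is concave on $[0,1]$ and affine on $I$. Moreover $|z_I|\le1$ and $|\beta_u-z_I|\le1$ pointwise.*

*Proof.* We have
$$
f_I'(u)=1-2u-2|I\cap[u,1]|+2\int_Ix\,dx.
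$$
This is nonincreasing in $u$ and constant on $I$.

The bound on $z_I$ is immediate. The function $\beta_u-z_I$ is obtained by centering $w\mapsto1\{w\le u\}-|I\cap[w,1]|$. With $y=|I\cap[u,1]|$, the latter takes values in $[-y,1-y]$, an interval of length one. ∎

Fix $q\in(0,1/2]$ and $\rho\in[0,1]$, with $\ell=1-\rho$. For $w\in[0,1]$ define

$$
g(w)=\begin{cases}q+\ell(w-\tfrac12),&\ell\le2q,\\[2pt]\big(\sqrt{2q\ell}-\ell(1-w)\big)_+,&\ell>2q.\end{cases} \tag{7}
$$

Put

$$
I=[g(0),g(1)],\qquad a=\int_0^1g(1-g),\qquad c=\Big\|\int_0^1\beta_{g(w)}\,dw\Big\|^2.
$$

**Lemma A.2.**

1. *$\int_0^1g=q$, $I\subseteq[0,\sqrt{2q}]$, and $\sigma_\rho^2(q)=a-\ell c$.*
2. *$a$ and $c$ are continuous in $\rho$. They satisfy $0<c\le a\le q(1-q)$, and $c=a$ if and only if $\rho=1$.*
3. *$s_I=\ell^2c$ and $f_I(q)=a-c+\rho^2c$. Both are at most $q(1-q)$.*
4. *For $\rho>0$ and $S,A\ge0$,*
$$
\sqrt{2f_I(q)(S+A)}+\sqrt{2s_IA}\le\sqrt{2\sigma_\rho^2(q)(S+A/\rho)}.
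$$

*Proof.* The first two claims of part 1 follow from (7). Since $g$ is nondecreasing, $c=2\int_0^1(1-w)g(w)\,dw-q^2$. Integration gives

$$
(a,c)=\begin{cases}\big(q(1-q)-\ell^2/12,\ \ q(1-q)-\ell/6\big),&\ell\le2q,\\[2pt]\big(q-\tfrac23q\sqrt{2q\ell},\ \ \tfrac23q\sqrt{2q/\ell}-q^2\big),&\ell>2q.\end{cases}
$$

These formulas show that $a-\ell c$ equals (4), that $a$ and $c$ are continuous, and that $c>0$. Jensen's inequality gives $a\le q(1-q)$. Part 2 then follows from

$$
a-c=\tfrac12\iint\|\beta_{g(w)}-\beta_{g(w')}\|^2\,dw\,dw'.
$$

Since $\beta_0=0$ almost everywhere, a change of variables gives $z_I=\ell\int_0^1\beta_{g(w)}\,dw$. Hence $s_I=\ell^2c$. Since $f_I$ is affine on $I$,

$$
f_I(q)=\int_0^1f_I(g(w))\,dw=a-2\ell c+\ell^2c=a-c+\rho^2c.
$$

This proves part 3.

Part 4 is an equality when $\rho=1$. For $0<\rho<1$ it is the Cauchy–Schwarz inequality, because

$$
f_I(q)+\frac\rho\ell s_I=\sigma_\rho^2(q),\qquad(S+A)+\frac\ell\rho A=S+\frac A\rho.\qquad∎
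$$

**Proof of (6).** The second summand in (4) is nonnegative, because $\frac43\sqrt2<2$. Thus $\sigma_\rho^2(q)/\rho\ge q(1-q)=\sigma_1^2(q)$. Differentiating (4) gives $\partial_\rho\sigma_\rho^2(q)=c>0$. Finally, for $q\le1/2$,

$$
\sigma_0^2(q)=\tfrac13q(1-q)+\tfrac23q\big(1-\sqrt{2q}\big)^2\ge\tfrac13q(1-q).
$$

These three facts give every statement in (6) for $q\in(0,1)$. For $q\in\{0,1\}$ all terms vanish. ∎

## Appendix B. Proof of Theorem 3.1

We use the inequality of Freedman (1975) in the following form. Let $M$ be a martingale starting at zero, with increments bounded by one in absolute value and predictable variation $\langle M\rangle$. Then for $x,y>0$,

$$
\mathbb P\big(\exists t:\ |M_t|\ge x,\ \langle M\rangle_t\le y\big)\le2\exp\Big(-\frac{x^2}{2y+2x/3}\Big).
$$

For $x=\sqrt{2yb}+b$, the right side is at most $2e^{-b}$.

**Stitching.** Fix $k$ and $d$, and write $m=m_d$, so that $m\ge\max(d,3)$. Apply the inequality at the levels $y=2^{k-j/m}$ for $0\le j<md$.

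If $2^{k-1}\le t<2^k$, then $\langle M\rangle_t\le2^k$. Hence one of these levels lies between $\langle M\rangle_t\vee2^{k-d}$ and $2^{1/m}$ times that number. Also $2^{k-d}\le2^{1-d}t$. Therefore, except with probability $2m^2e^{-b}$,

$$
|M_t|/t\le\phi_d(\langle M\rangle_t/t,\,b)\qquad\text{for all }t\in[2^{k-1},2^k). \tag{8}
$$

**The martingales.** Extend the probability space by independent uniform variables $\zeta_s$, and add $\zeta_{1:s}$ to $\mathcal F_s$. This does not change any $F_s$. Set

$$
W_s=F_s(X_s-)+\zeta_s\big(F_s(X_s)-F_s(X_s-)\big).
$$

By the distributional transform (Rüschendorf, 2009), $W_s$ is conditionally uniform and $X_s=F_s^{-1}(W_s)$ almost surely. Thus (3) holds.

Apply (8) to three families of martingales. Their increments are bounded by one, by Lemma A.1 for the first two families.

- For $I\in\mathcal I_d$, take $\sum_sz_I(W_s)$ with $b=b_d$. Its predictable variation is $ts_I$.
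- For $I\in\mathcal I_d$ and a grid point $x$ of depth $d$, take $\sum_s(\beta_{F_s(x)}-z_I)(W_s)$ with $b=b_d'$. By concavity, its predictable variation is at most $tf_I(\bar F_t(x))$.
- For a cell $J$ of depth $d$, take $t(\hat{\mathbb P}_t-\mathbb P_t)(J)$ with $b=b_d'$. Its predictable variation is at most $t\mathbb P_t(J)$.

**The union bound.** Since $|\mathcal I_d|\le m^2$, the failure probability for the pair $(k,d)$ is at most

$$
2m^2e^{-b_d}\big(m^2+\tfrac32m^2+1\big)\le6m^4e^{-b_d}\le\frac{2\alpha}{km^3}.
$$

Because $m\ge d+1+\log k$, the sum over all $k$ and $d$ is at most

$$
\sum_{k\ge1}\frac\alpha{k(1+\log k)^2}\le2\alpha.
$$

Let $\mathcal G$ be the event that, for all $t$ and $d$ and all grid points $x$ and cells $J$ of depth $d$,

$$
|\hat F_t(x)-\bar F_t(x)|\le r_d(\bar F_t(x)),\qquad|(\hat{\mathbb P}_t-\mathbb P_t)(J)|\le\phi_d(\mathbb P_t(J),b_d'). \tag{9}
$$

This event does not involve the $\zeta_s$, and we have shown that $\mathbb P(\mathcal G)\ge1-2\alpha$.

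On $\mathcal G$, the two errors in (9) are at most $R_d(x)$ and $e_d(J)$ respectively. Telescoping gives

$$
(\bar F_t-\hat F_t)(x_D^\pm)=(\bar F_t-\hat F_t)(x_d^\pm)\mp\sum_{j=d+1}^D(\mathbb P_t-\hat{\mathbb P}_t)(J_j^\pm).
$$

Hence $Z^-_{d,D}\le\bar F_t(x_D^-)\le\bar F_t(v)\le\bar F_t(x_D^+)\le Z^+_{d,D}$ for $v\in[0,1]$. Monotonicity of $\bar F_t$ handles all other $v$. ∎

## Appendix C. Proof of Theorem 3.2

Work on $\mathcal G$, and write $\xi=\xi_t$ and $A=A_t$. Coverage gives $L_t(0)=0$ and $U_t(1)=1$, so it suffices to treat $v\in[0,1]$. Note that $\nu\le5/4$ and $H>3/2$. Put

$$
\mathcal E=\sqrt{\nu\log H/t}+H/t.
$$

**Choice of depth.** Let $d\ge1$ be the least integer such that

$$
\eta:=2^{-d}/\xi\le\nu/H.
$$

Then $d\log2=S+\log H+O(1)$. If $d>t$, then $H\ge t/C$ and (5) holds because the width is at most one. So assume $d\le t$.

Since $\log(k/\alpha)=A+O(1)$, we have

$$
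H/C\le m_d\le CH,\qquad b_d\le A+C\log H,\qquad b_d'\le H+C\log H,
$$

and $b_{d+i}'\le C(H+i)$ for all $i\ge0$. Together with $2^{-d}\le\nu/H$, these bounds give, for $0\le y\le C\nu$,

$$
\phi_d(y,b_d')\le\sqrt{2yH/t}+C\mathcal E,\qquad\phi_d(y,b_d)\le\sqrt{2yA/t}+C\mathcal E. \tag{10}
$$

**The coarse radius.** We show that for $x\in\{x_d^-,x_d^+\}$,

$$
R_d(x)\le\sqrt{\Phi(q;S,A)/t}+C\mathcal E. \tag{11}
$$

Call $u\in[0,1]$ *admissible* if $|u-\hat F_t(x)|\le r_d(u)$. It suffices to bound $r_d(u)$ for every admissible $u$.

Taking $I=\emptyset$ and using $u(1-u)\le\nu+|u-q|$ gives, for every $u$,

$$
r_d(u)\le C\sqrt{(\nu+|u-q|)H/t}+CH/t\le\tfrac12|u-q|+C\big(\sqrt{\nu H/t}+H/t\big). \tag{12}
$$

The value $u^*=\bar F_t(x)$ is admissible by (9), and $|u^*-q|\le\eta$ by smoothness. Any admissible $u$ therefore satisfies $|u-q|\le\eta+r_d(u^*)+r_d(u)$. By (12),

$$
|u-q|\le3\eta+C\big(\sqrt{\nu H/t}+H/t\big). \tag{13}
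$$

If $\nu\le H/t$, then (12) and (13) give $r_d(u)\le CH/t$, and (11) follows.

Now suppose $\nu>H/t$, so that $q(1-q)\ge\nu/3$. Reflecting the intervals shows that $r_d(1-u)=r_d(u)$, so we may assume $q\le1/2$. Fix $\rho\in(0,1]$ and take $I$ from Lemma A.2.

Since $f_I$ is nonnegative and concave, $f_I(u)\le f_I(q)(1+|u-q|/q)$. Using $f_I(q)\le\nu$ and (13), we get

$$
\sqrt{f_I(u)}\le\sqrt{f_I(q)}+C\sqrt\nu/H+C\sqrt{H/t}.
$$

Let $I'$ be the largest member of $\mathcal I_d$ contained in $I$. Then $|I\setminus I'|\le\min(2/m_d,\sqrt{2q})$. Also $\|\beta_y\|\le(2q)^{1/4}$ for $y\in I$. Bounding the minimum by the geometric mean gives

$$
\|z_I-z_{I'}\|\le2\sqrt{q/m_d}\le C\sqrt{\nu/H}.
$$

By the triangle inequality,

$$
\sqrt{f_{I'}(u)}\le\sqrt{f_I(q)}+C\sqrt{\nu/H}+C\sqrt{H/t},\qquad\sqrt{s_{I'}}\le\sqrt{s_I}+C\sqrt{\nu/H}.
$$

In particular, $f_{I'}(u)$ and $s_{I'}$ are at most $C\nu$. Now (10) and Lemma A.2(4) give

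$$
r_d(u)\le\sqrt{\frac{2f_I(q)H}t}+\sqrt{\frac{2s_IA}t}+C\mathcal E\le\sqrt{\frac{2\sigma_\rho^2(q)(S+A/\rho)}t}+C\mathcal E.
$$

The constants do not depend on $\rho$, so taking the infimum proves (11).

**The chain.** Put $\eta_i=2^{-i}\eta$ and $\chi_i=(H+i)/t$. A cell $J$ of depth $d+i$ has $\mathbb P_t(J)\le\eta_i$, and also $2^{-d-i}\le\eta_i$. By (9),

$$
\hat{\mathbb P}_t(J)\le C(\eta_i+\chi_i).
$$

Any $p$ in the set defining $e_{d+i}(J)$ satisfies $p\le\hat{\mathbb P}_t(J)+C\sqrt{(p+\eta_i)\chi_i}+C\chi_i$. Hence $p\le C(\eta_i+\chi_i)$, and so

$$
e_{d+i}(J)\le C\big(\sqrt{\eta_i\chi_i}+\chi_i\big).
$$

Let $i_*$ be the least $i\ge0$ with $\eta_i\le\chi_i$. Since $\eta_k<1/t$, we have $i_*\le k$. Take $D=d+i_*$. The width is at most $R_d(x_d^+)+R_d(x_d^-)$ plus

$$
\hat{\mathbb P}_t\big((x_D^-,x_D^+]\big)+\sum_{i=1}^{i_*}\big(e_{d+i}(J_{d+i}^+)+e_{d+i}(J_{d+i}^-)\big). \tag{14}
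$$

The first term of (14) is at most $C\chi_{i_*}$. If $i_*=0$, then (14) is at most $CH/t$.

Otherwise, for $1\le i\le i_*$ we have $\chi_i\le2\chi_{i-1}<4\eta_i$, and hence $\chi_i\le2\sqrt{\eta_i\chi_i}$. Then (14) is at most

$$
C\sum_{i\ge1}\sqrt{2^{-i}\eta(H+i)/t}\le C\sqrt{\eta H/t}\le C\sqrt{\nu/t}.
$$

In both cases (14) is at most $C\mathcal E$. Combining this with (11) proves (5). ∎

## Appendix D. Proof of Theorem 3.3

By reflecting the data about $1/2$, we may assume $q\le1/2$. Suppose the theorem fails along a sequence of bands and parameters with $T\to\infty$. In this appendix put

$$
S=\log(1/\xi),\qquad A=A_T,\qquad H=S+A,\qquad\delta=\epsilon/4.
$$

Then $A\to\infty$ and $H=O(T^{1-2\epsilon})$. Pass to a subsequence on which $A/H\to\theta\in[0,1]$.

We prove the conclusion for all large $T$ on this subsequence, with $A$ in place of $A_t$. Since $A_t\le A$ and $\Phi$ is nondecreasing in its last argument, this gives a contradiction.

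### D.1 Parameters

By Lemma A.2(2), the ratio $\rho^2c/(a-c+\rho^2c)$ is continuous in $\rho$. It equals $0$ exactly when $\rho=0$, and it equals $1$ exactly when $\rho=1$. Choose $\rho$ so that the ratio is $\theta$, and fix the corresponding $g$, $a$ and $c$. Write

$$
\tau=a-c+\rho^2c,\qquad\sigma^2=\sigma_\rho^2(q)=a-c+\rho c.
$$

Then

$$
\limsup\Phi(q;S,A)/H\le2\sigma^4/\tau. \tag{15}
$$

For $\rho>0$ this holds because $1-\theta+\theta/\rho=\sigma^2/\tau$. For $\rho=0$, use any $\rho'>0$ in the definition of $\Phi$, let $\rho'\downarrow0$ after $T\to\infty$, and note that $\tau=\sigma^2$.

For an integer $m$, put $u_j=g(j/m)$ for $0\le j\le m$. Let $\gamma$ be the law of a Brownian bridge evaluated at $(u_0,\dots,u_m)$. For $y\in\mathbb R^{m+1}$, write $\bar y=m^{-1}\sum_{j<m}y_j$. For $\lambda>0$ and $0\le j<m$, define

$$
h_j(y)=1+\lambda(y_j-\ell\bar y)\,1\{\|y\|_\infty<1/(4\lambda)\}.
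$$

Their average is

$$
\bar h(y)=1+\lambda\rho\bar y\,1\{\|y\|_\infty<1/(4\lambda)\}.
$$

All these functions take values in $[1/2,3/2]$. By the symmetry of $\gamma$, they are probability densities with respect to $\gamma$.

Let $J$ be uniform on $\{0,\dots,m-1\}$, and given $J$ let $Y\sim h_J\gamma$. As $\lambda\to0$ and $m\to\infty$,

$$
\mathbb E\,Y_J=\lambda(\sigma^2+o(1)),\qquad\mathbb E\log h_J(Y)=\tfrac{\lambda^2}2(\tau+o(1)),\qquad\mathbb E\log\bar h(Y)=\tfrac{\lambda^2}2(\theta\tau+o(1)).
$$

To see this, note that $m^{-1}\sum_{j<m}\int y_j^2\,d\gamma\to a$ and $\int\bar y^2\,d\gamma\to c$ as Riemann sums, and use $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$. The truncation and cubic errors are negligible uniformly in $m$, because the supremum of a Brownian bridge has all moments.

Put $\operatorname{osc}(y)=\max_j|y_{j+1}-y_j|$. Since $u_{j+1}-u_j\le1/m$, continuity of the bridge and dominated convergence give $\mathbb E\operatorname{osc}(Y)\to0$ as $m\to\infty$, uniformly in $\lambda$.

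We can therefore fix a small $\lambda$, and then a large $m\ge1/\delta$, both independent of $T$, such that

$$
\begin{aligned}
\mathbb E[Y_J-\operatorname{osc}(Y)]&\ge(1-\delta)\lambda\sigma^2,\\
\mathbb E\log\bar h(Y)&\le(1+\delta)\,\theta\,\tau\lambda^2/2,\\
\mathbb E\log\big(h_J(Y)/\bar h(Y)\big)&\le(1+\delta)(1-\theta)\,\tau\lambda^2/2.
\end{aligned} \tag{16}
$$

When $\theta=0$, the second line holds because $\bar h\equiv1$. When $\theta=1$, the third holds because $h_j=\bar h$ almost surely. If $\rho<1$, we also take $m$ large enough that $u_0<u_{m-1}$.

The number of blocks used below is

$$
B=\big\lfloor2(1-\delta)H/(\tau\lambda^2)\big\rfloor,
$$

which tends to infinity.

### D.2 Posterior Matching

Let $\pi_0$ be the uniform density on $(1/3,2/3]$. Given vectors $Y_1,Y_2,\dots$ in $\mathbb R^{m+1}$, define densities recursively. Cut $(1/3,2/3]$ into consecutive intervals $C_{b,0},\dots,C_{b,m-1}$, each of $\pi_{b-1}$-mass $1/m$, and set

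$$
\pi_b=\pi_{b-1}\,h_j(Y_b)/\bar h(Y_b)\quad\text{on }C_{b,j}.
$$

For a point $V$, let $J_b$ be the index with $V\in C_{b,J_b}$. Consider two ways to generate $(V,Y_{1:B})$:

- **(a)** Draw the $Y_b$ independently from $\bar h\gamma$, and then draw $V$ from $\pi_B$.
- **(b)** Draw $V$ from $\pi_0$, and then draw each $Y_b$ in turn from $h_{J_b}\gamma$.

They give the same law, since $\pi_B(V)\prod_b\bar h(Y_b)=\pi_0(V)\prod_bh_{J_b}(Y_b)$. Description (b) extends to an infinite sequence whose law does not depend on $T$. Under it, $\pi_b$ is the conditional density of $V$ given $Y_{1:b}$.

**Lemma D.1.** *Under (b), if $\varphi(J,Y)$ is integrable, then $n^{-1}\sum_{b\le n}\varphi(J_b,Y_b)\to\mathbb E\varphi(J,Y)$ almost surely when $\rho<1$. When $\rho=1$, the same holds for every $\varphi$ that almost surely does not depend on $J$.*

When $\rho=1$, all $u_j$ coincide and so do all coordinates of $Y$. Every function to which we apply the lemma is then of the second kind.

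*Proof.* The $Y_b$ are i.i.d., which settles the case $\rho=1$. Let $\rho<1$.

The variable $w_b=\int_0^V\pi_{b-1}$ is uniform on $(0,1)$, and almost surely $J_b=\lfloor mw_b\rfloor$. Also $w_{b+1}=\Theta_{Y_b}(w_b)$, where

$$
\Theta_y(w)=\frac1{\bar h(y)}\int_0^wh_{\lfloor mx\rfloor}(y)\,dx.
$$

Thus $(w_b,Y_b)$ is a stationary Markov chain, and each $(J_b,Y_b)$ has the law of $(J,Y)$. By Birkhoff's theorem, it suffices to prove that the chain is ergodic.

For a stationary Markov chain, the indicator of an invariant event almost surely equals one fixed function of the state, evaluated at any time. Here $Y_2$ is conditionally independent of $(w_1,Y_1)$ given $w_2$, so that function depends only on $w$. Since $h_j\ge1/2$, it remains to show that a measurable set $E\subseteq(0,1)$ has measure $0$ or $1$ if

$$
1_E\circ\Theta_y=1_E\quad\text{almost everywhere} \tag{17}
$$

for $\gamma$-almost every $y$.

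The maps $\Theta_y$ are increasing bijections of $[0,1]$ with slopes in $[1/3,3]$. They depend continuously on $y$ in the open cube $\|y\|_\infty<1/(4\lambda)$. Approximating $1_E$ by continuous functions shows that $y\mapsto1_E\circ\Theta_y$ is continuous into $L^1$ on this cube. Hence (17) holds for every $y$ in the cube that lies in the support of $\gamma$.

That support is a linear space. Since $u_{m-1}<1$, it contains a vector $y^0$ with $y^0_j=u_j$ for all $j<m$. Write $\bar u=m^{-1}\sum_{j<m}u_j$. For small $|s|$,

$$
\Theta_{sy^0}(w)=w-\frac{\lambda s}{1+\lambda\rho s\bar u}\,\psi(w),\qquad\psi(w)=\int_0^w(\bar u-u_{\lfloor mx\rfloor})\,dx.
$$

The sequence $u_0,\dots,u_{m-1}$ is nondecreasing and nonconstant, so $\psi$ is continuous and positive on $(0,1)$.

By Fubini's theorem there is a $c_0>0$ such that, for almost every $w$, we have $1_E=1_E(w)$ almost everywhere on $(w-c_0\psi(w),w+c_0\psi(w))$. These intervals cover $(0,1)$. So $1_E$ is locally constant up to null sets, and hence constant up to a null set. ∎

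**Lemma D.2.** *Let $\mathcal N$ be the event that $|C_{b,j}|<\xi$ for some $b\le B$ and $0\le j<m$. If $\rho<1$, then the probability of $\mathcal N$ under (a) tends to zero.*

*Proof.* Use description (b). By Lemma D.1 and the third line of (16),

$$
\max_{0\le b\le B}\log\pi_b(V)\le(1-\delta^2)(1-\theta)H+o_P(H).
$$

Here $\theta<1$ and $S=(1-\theta+o(1))H$. So the event $\mathcal M=\{\max_{0\le b\le B}\pi_b(V)>1/(2m\xi)\}$ has probability tending to zero.

Consider the first $b$ at which some $C_{b,j}$ is shorter than $\xi$. Whether a given $b$ is the first is determined by $Y_{1:b-1}$. The part of that interval where $\pi_{b-1}\le1/(2m\xi)$ has $\pi_{b-1}$-mass at most $1/(2m)$. The rest has mass at least $1/(2m)$. Since $\pi_{b-1}$ is the conditional density of $V$, it follows that $\mathbb P(\mathcal M)\ge\mathbb P(\mathcal N)/(2m)$. ∎

### D.3 Hiding the Sampling Error

Define a probability vector $p^0$ on the labels $\{-1,0,\dots,m\}$ by

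$$
p^0_{-1}=u_0,\qquad p^0_j=u_{j+1}-u_j\quad(0\le j<m),\qquad p^0_m=1-u_m.
$$

Labels with $p_j^0=0$ receive probability zero throughout. Draw $p\sim\operatorname{Dirichlet}(\sqrt n\,p^0)$, and then draw labels $K_1,\dots,K_n$ independently from $p$. Let $\hat p$ be their frequencies, and put

$$
\Delta_j=\sqrt n\sum_{i=-1}^{j-1}(\hat p_i-p_i),\qquad0\le j\le m.
$$

**Lemma D.3.** *Using extra randomness, one can construct $G\sim\gamma$ that is independent of $K_{1:n}$ and satisfies $\mathbb E\|\Delta-G\|_\infty\to0$ as $n\to\infty$.*

*Proof.* Both $p$ and $\hat p$ tend to $p^0$ in probability. Given the labels, $p$ is $\operatorname{Dirichlet}(\sqrt n\,p^0+n\hat p)$. Its conditional mean $\tilde p$ and covariance satisfy

$$
\sqrt n(\tilde p-\hat p)=\frac n{n+\sqrt n}(p^0-\hat p),\qquad\operatorname{Cov}(p\mid K_{1:n})=\frac{\operatorname{diag}\tilde p-\tilde p\tilde p^\top}{n+\sqrt n+1}.
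$$

In particular, the conditional second moment of $\Delta$ is uniformly bounded.

Take any sequence of label vectors with $\hat p\to p^0$. Represent the Dirichlet vector as normalized independent gamma variables. The central limit theorem and the delta method show that the conditional law of $\sqrt n(\hat p-p)$ tends to $N(0,\operatorname{diag}p^0-p^0p^{0\top})$. The partial sums of this Gaussian vector have law $\gamma$. By the display, second moments converge too. So the quadratic Wasserstein distance between the conditional law of $\Delta$ and $\gamma$ tends to zero.

For random labels, this distance is therefore bounded and tends to zero in probability, hence in mean. For each of the finitely many label vectors, generate $G$ from $\Delta$ by an optimal coupling. The conditional law of $G$ given the labels is then always $\gamma$, which gives independence. ∎

### D.4 Two Processes with the Same Observations

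Divide time into epochs. Epoch $i$ consists of $B$ blocks, each of length

$$
n_i=\lceil T^{1-\epsilon}/B\rceil\,\lceil\log T\rceil^{i-1}.
$$

It ends at time $t_i=B(n_1+\dots+n_i)\ge T^{1-\epsilon}$. Let $N$ be the largest index with $t_N\le T$. Then $N\sim\epsilon\log T/\log\log T$, and

$$
n_1\to\infty,\qquad t_i\sim Bn_i\ \text{ uniformly in }i,\qquad\log(N/\alpha)=(1-o(1))A. \tag{18}
$$

Define two processes, with laws $P_+$ and $P_-$, as follows.

1. Give each block an independent copy of $(p,K_{1:n},G)$ from Lemma D.3, where $n$ is the block length. Under $P_\pm$, set $Y_b=\pm G_b$.
2. In each epoch, run the recursion of Section D.2 afresh from $\pi_0$. Also put $C_{b,-1}=[0,1/3]$ and $C_{b,m}=(2/3,1]$.
3. Place an observation of block $b$ with label $j$ uniformly in $C_{b,j}$, using an independent uniform *position*. If any of $C_{b,0},\dots,C_{b,m-1}$ is shorter than $\xi$, use $(1/3,2/3]$ in place of each of them for that block's observations.
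4. After time $t_N$, draw observations independently and uniformly from $[0,1]$.

The filtration reveals $p_b$ just before block $b$, reveals labels and positions one at a time, and reveals $Y_b$ at the end of the block. Each observation's conditional law is therefore the $p_b$-mixture of the uniform laws in step 3. Its density is at most $\max(3,1/\xi)=1/\xi$, so both processes lie in $\mathcal S_\xi$. From now on, $\bar F_t$ denotes the average of these mixture CDFs, under whichever measure we use.

**Choosing an epoch.** For each epoch $i$, draw $V_i$ from its final density $\pi_B$ using fresh randomness. Say that the band *misses at $i$* if

$$
\bar F_{t_i}(V_i)\notin[L_{t_i}(V_i),U_{t_i}(V_i)].
$$

Let $\mathcal D_i$ be the event that the first miss is at $i$. These events are disjoint. By (1), some $i\le N$ satisfies

$$
P_+(\mathcal D_i)+P_-(\mathcal D_i)\le4\alpha/N.
$$

Fix this $i$, and write $t=t_i$, $n=n_i$ and $V=V_i$. Block indices below refer to epoch $i$.

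**Changing the measure.** Let $Q_\pm$ have density $\Lambda=\prod_{b\le B}\bar h(Y_b)$ with respect to $P_\pm$. Under $Q_\pm$, the triples $(p,K_{1:n},G)$ of different blocks remain independent, and $(V,Y_{1:B})$ follows description (a).

By the second line of (16) and the law of large numbers,

$$
Q_\pm\big(\log\Lambda>(1-\delta^2/2)A\big)\to0.
$$

When $\theta=0$, this holds because $\Lambda\equiv1$. Using (18), we obtain

$$
Q_\pm(\mathcal D_i)\le e^{(1-\delta^2/2)A}\cdot\frac{4\alpha}N+o(1)=o(1).
$$

The earlier epochs have the same law under $Q_\pm$ as under $P_\pm$, so an earlier miss has probability at most $2\alpha$. Therefore

$$
Q_\pm\big(L_t(V)\le\bar F_t(V)\le U_t(V)\big)\ge1-2\alpha-o(1). \tag{19}
$$

### D.5 Forcing the Width

**The error at $V$.** Work under $Q_\pm$. Outside $\mathcal N$, let $\omega_b\in[0,1]$ be the fraction of $C_{b,J_b}$ lying to the left of $V$. Condition on everything except the positions. The contribution of block $b$ to $t(\hat F_t-\bar F_t)(V)$ then has mean

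$$
\sqrt n\,\big((1-\omega_b)\Delta_{b,J_b}+\omega_b\Delta_{b,J_b+1}\big). \tag{20}
$$

If $\rho<1$, the event $\mathcal N$ is negligible by Lemma D.2. If $\rho=1$, the intervals inside $(1/3,2/3]$ carry no mass, so (20) holds on $\mathcal N$ as well.

Three error terms remain.

- The fluctuation about the means (20) has total conditional variance at most $t/4$.
- The earlier epochs are independent of $V$. Given $V$, their contribution is a martingale sum with variance at most $t/4$.
- Since $\bar h\le3/2$, Lemma D.3 gives $\sum_b\|\Delta_b-G_b\|_\infty=o_P(B)$.

Because $\sqrt t=o(B\sqrt n)$, we conclude that

$$
\pm t(\hat F_t-\bar F_t)(V)\ge\sqrt n\sum_{b\le B}\big(Y_{b,J_b}-\operatorname{osc}(Y_b)\big)-o_P(B\sqrt n).
$$

By Lemma D.1 and the first line of (16), the right side is at least $(1-\delta-o_P(1))\lambda\sigma^2B\sqrt n$. By (18) and the choice of $B$,

$$
\frac{\lambda\sigma^2B\sqrt n}t\sim\sqrt{\frac{2(1-\delta)\sigma^4H}{\tau t}}.
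$$

Put $\Gamma=(1-2\delta)\sqrt{\Phi(q;S,A)/t}$. Since $(1-\delta)^{3/2}>1-2\delta$, inequality (15) gives

$$
Q_\pm\big(\pm(\hat F_t-\bar F_t)(V)\ge\Gamma\big)\to1.
$$

Combining this with (19) yields

$$
\begin{aligned}
Q_+\big(L_t(V)\le\hat F_t(V)-\Gamma\big)&\ge1-2\alpha-o(1),\\
Q_-\big(U_t(V)\ge\hat F_t(V)+\Gamma\big)&\ge1-2\alpha-o(1).
\end{aligned} \tag{21}
$$

**One process for both sides.** Define $P_*$ by the same construction, but draw the vectors $Y$ independently of each other and of all $p$, labels and positions. Give them law $\bar h\gamma$ in epoch $i$ and law $\gamma$ in the other epochs. This process lies in $\mathcal S_\xi$, and its averaged conditional CDF is $\bar F_t$.

Under each of $Q_+$, $Q_-$ and $P_*$, the labels, the positions and the vectors $Y$ are three independent collections, and their laws are the same under all three measures. This uses the independence in Lemma D.3 and the symmetry of $\gamma$. Consequently $(X_{1:t},V)$ has the same law under all three.

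The events in (21) depend only on $(X_{1:t},V)$. Hence

$$
P_*\big(U_t(V)-L_t(V)\ge2\Gamma\big)\ge1-4\alpha-o(1),
$$

and $2\Gamma=(2-\epsilon)\sqrt{\Phi(q;S,A)/t}$.

**The quantile level.** Outside $\mathcal N$, and always when $\rho=1$, the conditional CDF of block $b$ at $V$ is within $1/m+\|p_b-p^0\|_1$ of $u_{J_b}$. Under $P_*$ we have $\mathbb E\|p_b-p^0\|_1\to0$. By Lemma D.1, the average of the $u_{J_b}$ tends to $m^{-1}\sum_{j<m}u_j$, which is within $1/m$ of $\int_0^1g=q$. The earlier epochs make up a vanishing fraction of the sample. Therefore

$$
|\bar F_t(V)-q|\le2/m+o_P(1)\le\epsilon/2+o_P(1).
$$

For all large $T$, the time $t$, the process $P_*$ and the value $V$ thus satisfy the conclusion of Theorem 3.3. This is the required contradiction. ∎
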